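# Quasi-Polynomial Gramian Bounds for Generic Underactuated Sigmoid Networks of Bounded Degree and Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed horizon, a linear network with $d$ nodes, bounded coupling and one input has a Gramian whose smallest eigenvalue is exponentially small in $d$. We show that a sigmoid nonlinearity can remove this barrier. Consider a recurrent network with tanh or logistic activation on any directed graph of degree at most $\Delta$ in which every node is within distance $r$ of a driver node. The horizon is fixed, the parameters and the initial coordinates are bounded, and the weights and leak rates carry random perturbations of size $1/d$. With probability at least $1-1/d$, there is a short input that makes the trajectory-dependent Gramian at least $\rho=d^{-C(r\Delta)^4}$, whatever control follows it. For targets within $\rho$ of the reference endpoint, the Gramian fixed-point iteration converges to the unique correction of least energy. For tanh, any two states of norm at most $\rho$ can be joined with energy at most one. With one driver, bounded degree and $r=O(\log d)$, this gives $\rho=\exp(-O(\log^5d))$, while the linearized network needs energy $\exp((2-o(1))d\log d)$ for some of these transfers. Conversely, for bounded degree, quasi-polynomial coercivity forces $r$ to be polylogarithmic. A quasi-polynomial bound also holds, with probability tending to one, for dense Gaussian tanh networks started at rest and driven through one neuron.

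## I. Introduction

The Gramian of a linear system decides whether a transfer is possible and how much energy it takes [1]. In large networks, energy is the real obstacle. With a bounded number of inputs, the smallest eigenvalue of the Gramian typically decays exponentially with the number of nodes. A network can therefore pass the rank test and still have directions in which no realistic input moves it [2]–[4].

For nonlinear systems, the Gramian depends on the trajectory. Tamekue and Ching [5] based a steering method on such Gramians. Tamekue, Yu and Ching [6] then obtained minimum-energy controls as fixed points of a map built from a mixed Gramian. This approach presupposes a class of controls on which the Gramian is coercive. In [6], coercivity is checked for fully actuated systems, a family of planar systems and the unicycle. The high-dimensional underactuated case is left open, with numerical evidence in [7]. Yan et al. [4] had likewise left open the energy needed along nonstationary trajectories of nonlinear networks. At an equilibrium the Gramian is that of the linearization, so any improvement must come from the choice of trajectory.

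Qualitative effects of nonlinearity on controllability are known for networks [8], [9] and for recurrent neural models [10]. Li et al. [11] found large energy savings in linear networks whose topology is switched externally. The distance from the drivers is a known obstruction in linear networks [12]. Quantitative forms of Hörmander's condition exist [13], but they do not track the dimension. To our knowledge, none of these works bounds the Gramian of a nonlinear network from below in terms of its graph.

We study the system
$$\dot x=N(x)+Bu,\qquad x(0)=x^0,\qquad t\in[0,T],\tag{$\Sigma$}$$
where $x\in\mathbb R^d$ and $u\in\mathbb R^k$. The main case is the recurrent network
$$N(x)=-\Gamma x+W\sigma(x),\qquad \Gamma=\operatorname{diag}(\gamma_j),\tag{1}$$
with inputs applied to individual neurons. An input changes the slopes $\sigma'(x_j)$, and so it modulates the linearized network from within. We show that this modulation can separate the out-neighbours of a neuron at a cost that multiplies from layer to layer by a fixed factor. The number of neurons then enters only polynomially for fixed depth and degree.

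The contributions are: (i) a bracket criterion for Gramian coercivity of analytic systems ($\Sigma$) whose constants depend explicitly on the dimension; (ii) the bound $d^{-C(r\Delta)^4}$ for networks of depth $r$ and degree $\Delta$ with randomly perturbed parameters, together with local convergence of the iteration of [6] and, for odd activations, unit-energy steering near the origin; (iii) converse bounds showing that neither $r$ nor $\Delta$ can be dropped; and (iv) a quasi-polynomial bound for dense Gaussian tanh networks at rest with one driver.

Several ideas are borrowed. Linearizing along a loop is Coron's return method [14]. Closing the loop by symmetry goes back to Brunovský [15] and Sussmann [16]. We also use the determinant potential from linear bandits [17] and the Gaussian conditioning of [18].

Section II lists the assumptions. Section III relates brackets, Gramians and the fixed-point map. Section IV contains the main theorem and the converse bounds. Section V treats examples, and Section VI concludes. Three longer proofs are in the Appendix.

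## II. General assumptions and notation

Throughout, $1\le k<d$, and $B=[b_1,\dots,b_k]$ is constant with orthonormal columns. We write $|\cdot|$ for the Euclidean norm and $U(\delta)=\{x\in\mathbb C^d:|x-x^0|<\delta\}$.

**Assumption II.1 (drift).** The drift is $C^2$ on $\mathbb R^d$, with $\|DN\|\le\Lambda$ and $\|D^2N\|\le\Lambda$ for some $\Lambda\ge1$. For some $H\ge\Lambda$, it extends holomorphically to $U(1/H)$, where $|N|\le H$.

**Assumption II.2 (activation).** The function $\sigma$ is holomorphic with bounded derivative in a strip $|\operatorname{Im}z|<\varrho$. On $\mathbb R$ it is real and $\sigma'>0$. For every $\beta>0$ there is $m_0\ge1$ such that
$$\max\{|\sigma^{(m)}(s)|,|\sigma^{(m+1)}(s)|\}\ge1\qquad(m\ge m_0,\ |s|\le\beta).\tag{2}$$

**Assumption II.3 (network).** The drift is (1), on a directed graph with vertices $1,\dots,d$ and with in- and out-degrees at most $\Delta\le d$. Loops are allowed.

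1. $W_{ji}=0$ unless $i\to j$ is an edge.
2. The columns of $B$ are $e_s$, $s\in S$. Every vertex is reachable from the driver set $S$, and $r$ is the largest distance from $S$.
3. The vector $\theta\in\mathbb R^\nu$ of all leak rates and edge weights is uniformly distributed in an axis-parallel cube $Q\subset[-\beta,\beta]^\nu$ of side at least $1/d$.
4. The initial state $x^0\in[-\beta,\beta]^d$ is fixed.

**Remark II.4.** The centre of $Q$ is arbitrary, so any bounded nominal network on the graph is covered after a small perturbation. Assumptions II.2 and II.3 imply Assumption II.1 with $\Lambda\le C\Delta$ and $H\le d^C$.

The function $\tanh$ satisfies (2). Indeed,
$$\tanh^{(m)}(s)=(-1)^m\,2\,m!\sum_{n\ge0}\operatorname{Re}\big(s-i\pi(n+\tfrac12)\big)^{-m-1}.$$
For $|s|\le\beta$, the number $\zeta=(s-i\pi/2)^{-1}$ stays in a compact set of nonreal numbers. So one of $\operatorname{Re}\zeta^{m+1}$ and $\operatorname{Re}\zeta^{m+2}$ has modulus at least $c|\zeta|^m$, while the terms with $n\ge1$ are exponentially smaller. The maximum in (2) is therefore at least $c^mm!$ for large $m$. The logistic and softplus functions follow by rescaling and integrating.

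**Notation.** The constants $C,c>0$ may change from line to line. They depend only on $T$ in statements about a general drift, and also on $\sigma$ and $\beta$ in statements about networks. Controls lie in $\mathcal X=L^2((0,T);\mathbb R^k)$. We write $x_u$ for the trajectory and $R_u(t,s)$ for the transition matrix of $\dot\xi=DN(x_u(t))\xi$. The Gramian and the minimum energy are
$$\mathcal M(u)=\int_0^TR_u(T,t)BB^\top R_u(T,t)^\top dt,\qquad \mathcal E_T(x^0,x^1)=\inf\{\tfrac12\|u\|^2:x_u(T)=x^1\}.$$
Brackets are $[X,Z]=\operatorname{ad}_XZ=DZ\,X-DX\,Z$, and $X\phi=D\phi\,X$ for a function $\phi$.

## III. Brackets, Gramians and the synthesis map

We first recall the construction of [6], applied with the drift $N(x)+Bw(t)$ for a reference control $w\in\mathcal X$. Let $\Phi_{s,t}$ be the flow of this drift and put $E(v)=x_{w+v}(T)$. Define
$$L_v\eta=\int_0^TD\Phi_{t,T}(x_{w+v}(t))B\eta(t)\,dt.$$
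Differentiating $t\mapsto\Phi_{t,T}(x_{w+v}(t))$ gives $E(v)-E(0)=L_vv$. For a displacement $y\in\mathbb R^d$, the mixed Gramian and the synthesis map are
$$\mathcal G(v)=L_vDE(v)^*,\qquad\mathcal Z(v)=DE(v)^*\mathcal G(v)^{-1}y.$$
Note that $\mathcal G(0)=\mathcal M(w)$. By Grönwall's lemma, one constant $\Xi=e^{C\Lambda}$ bounds the norms of $L_v$ and $DE(v)$ and their Lipschitz constants in $v$ and in the initial state.

**Lemma III.1.** Suppose $\mathcal M(w)\succeq\mu\operatorname{Id}$ with $0<\mu\le1$, and $|y|\le\mu^2/(20\Xi^3)$. Then $\mathcal Z$ is a $\frac12$-contraction of the ball $\mathcal V=\{\|v\|\le\mu/(4\Xi^2)\}$ into itself. Its fixed point satisfies $\|\bar v\|\le2\Xi|y|/\mu$. It is the unique minimizer of $\|v\|$ among all $v\in\mathcal X$ with $E(v)=E(0)+y$.

*Proof.* The map $\mathcal G$ is $2\Xi^2$-Lipschitz, so $\|\mathcal G^{-1}\|\le2/\mu$ on $\mathcal V$. Hence $\|\mathcal Z\|\le2\Xi|y|/\mu$ there, and $\mathcal Z(\mathcal V)\subset\mathcal V$. The Lipschitz constant of $\mathcal Z$ is at most $(2\Xi/\mu+8\Xi^3/\mu^2)|y|\le\frac12$. The fixed point is feasible, since $L_{\bar v}\bar v=y$.

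As $B$ is constant, $E$ is weakly sequentially continuous, so a minimizer $v$ exists. It lies in $\mathcal V$, where $DE(v)$ is onto. The multiplier rule gives $v=DE(v)^*\lambda$, and applying $L_v$ gives $y=\mathcal G(v)\lambda$. Thus $v=\mathcal Z(v)$ and $v=\bar v$. ∎

It remains to find a reference control with a large Gramian. Put $F_0=N$ and $F_s=N+b_s$. Let $\mathscr B_\ell$ be the set of fields $\operatorname{ad}_{F_{s_1}}\cdots\operatorname{ad}_{F_{s_m}}b_s$ with $0\le m\le\ell$.

**Definition 1.** Let $\ell\ge1$ and $0<\kappa\le1$. System ($\Sigma$) is *$(\ell,\kappa)$-generating* at $x^0$ if
$$\max_{X\in\mathscr B_\ell}|p^\top X(x^0)|\ge\kappa|p|\qquad\text{for all }p\in\mathbb R^d.$$

**Lemma III.2.** Let Assumption II.1 hold, and let ($\Sigma$) be $(\ell,\kappa)$-generating at $x^0$. If $0<\tau\le\kappa^C(dH\ell)^{-C\ell}$, there is a piecewise constant $w_0:[0,\tau]\to\{0,e_1,\dots,e_k\}$ with
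$$\int_0^\tau R_{w_0}(0,t)BB^\top R_{w_0}(0,t)^\top dt\succeq\tau^{28\ell}\operatorname{Id}.$$

The proof is in Appendix A. The exponent is linear in $\ell$ and does not involve $d$.

The input $w_0$ displaces the state by much more than Lemma III.1 can correct. For odd drifts, a doubling construction brings the state back.

**Lemma III.3.** Let $N$ be odd, and let $|w_0|\le1$ on $[0,\tau]$. Define $w_{m+1}$ as $w_m$ followed by $-w_m$. If $2^{n+1}\Lambda\sqrt\tau\le1$, then $w_n$ steers $0$ to a point of norm at most $\tau^{n/2}$.

*Proof.* Let $\Psi_m$ be the flow map of $w_m$ and $z_m=\Psi_m(0)$, so that $|z_0|\le1$. The flow map of $-w_m$ is $x\mapsto-\Psi_m(-x)$. Therefore
$$z_{m+1}=-\Psi_m(-z_m)=\int_0^1\big(D\Psi_m(-sz_m)-\operatorname{Id}\big)z_m\,ds.$$
For $m<n$, we have $\|D\Psi_m-\operatorname{Id}\|\le e^{2^m\Lambda\tau}-1\le\sqrt\tau$. ∎

## IV. Main results: coercivity and control energy

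### A. A criterion valid in every dimension

**Proposition IV.1.** Let Assumption II.1 hold, and let ($\Sigma$) be $(\ell,\kappa)$-generating at $x^0$. For $C$ large enough, put
$$\tau=(\kappa e^{-\Lambda})^C(dH\ell)^{-C\ell},\qquad\rho=\tau^{70\ell}.$$

**(a)** There is an input $w_0$ on $[0,\tau]$, with $|w_0|\le1$, such that $\mathcal M(w)\succeq\rho\operatorname{Id}$ for every $w\in\mathcal X$ that extends $w_0$.

**(b)** For every such $w$ and every $|y|\le\rho$, the iteration $v\mapsto\mathcal Z(v)$ started at $0$ converges with ratio $\frac12$. Its limit $\bar v$ is the unique correction of least energy that moves the endpoint by $y$, and $\|\bar v\|^2\le|y|^2/\rho$.

**(c)** If $N$ is odd and $x^0=0$, then $\mathcal E_T(\xi,\xi')\le1$ whenever $|\xi|,|\xi'|\le\rho$.

*Proof.* Put $\mu=\tau^{30\ell}$. Choose $C$ so that $20\Xi^3$ and $3e^{2\Lambda T}$ are at most $1/\tau$, and $\sqrt\tau\le\min\{T,\frac12\}$. Take $w_0$ from Lemma III.2. Since $R_w(T,t)=R_w(T,0)R_w(0,t)$ and $\|R_w(0,T)\|\le e^{\Lambda T}$,
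$$\mathcal M(w)\succeq e^{-2\Lambda T}\tau^{28\ell}\operatorname{Id}\succeq2\mu\operatorname{Id}.$$
This gives (a). Lemma III.1 applies whenever $|y|\le\tau^{61\ell}$, and $2\Xi/\mu\le\rho^{-1/2}$. This gives (b).

For (c), apply Lemma III.3 with $n=140\ell$, which is allowed for large $C$. Let $w$ be $w_n$ extended by zero. Its support has length at most $2^n\tau\le\sqrt\tau$, and $|x_w(T)|\le e^{\Lambda T}\rho$. Moving the initial state from $0$ to $\xi$ changes the endpoint by at most $e^{\Lambda T}\rho$ and the Gramian by at most $2\Xi^2\rho\le\mu$. The displacement needed to reach $\xi'$ is at most $3e^{\Lambda T}\rho\le\tau^{61\ell}$. Lemma III.1 supplies a correction with $\|\bar v\|\le\mu$. Finally, $\frac12\|w+\bar v\|^2\le\sqrt\tau+\mu^2\le1$. ∎

### B. Networks

Let $S_n$ be the set of vertices at distance $n$ from $S$. Define
$$Y_0=\sum_{s\in S}e_s,\qquad Y_n=[Y_{n-1},N].$$
No edge leads from $S_n$ beyond $S_{n+1}$. By induction, $Y_n$ has no components beyond $S_n$, and
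$$(Y_n)_j=\sum_{i\in S_{n-1}}W_{ji}\,\sigma'(x_i)\,(Y_{n-1})_i\qquad(j\in S_n).\tag{3}$$
In particular, the components in (3) depend only on the coordinates in $S_0\cup\dots\cup S_{n-1}$.

For $i\in S_{n-1}$, let $J_i=\{j_1,\dots,j_q\}$ be its set of out-neighbours in $S_n$. We consider only those $i$ with $q\ge1$. By (2), choose $m_l\in\{m_0+2l,\,m_0+2l+1\}$ with $|\sigma^{(m_l+1)}(x^0_{j_l})|\ge1$. Then $m_1<\dots<m_q\le C\Delta$. Define the $q\times q$ matrix
$$\Omega_i(x)=\big(Y_n^{m_l}\sigma'(x_{j_{l'}})\big)_{l,l'},$$
where $Y_n^m$ denotes $m$-fold differentiation along $Y_n$.

**Lemma IV.2.** Under Assumptions II.2 and II.3, with probability at least $1-1/d$,
$$|\det\Omega_i(x^0)|\ge d^{-Cr\Delta^2},\qquad|W_{ji}|\ge d^{-7},\qquad|\gamma_j-\gamma_{j'}|\ge d^{-7}\tag{4}$$
for all such $i$, all edges $i\to j$, and all $j\ne j'$.

The proof is in Appendix B. Randomness is used only here: the next theorem holds for every $\theta\in Q$ satisfying (4).

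**Theorem IV.3 (Main Theorem).** Let Assumptions II.2 and II.3 hold, and fix $T>0$. With probability at least $1-1/d$, the network is $(\ell,\kappa)$-generating at $x^0$ with
$$\ell\le Cr^2\Delta,\qquad\kappa\ge d^{-Cr^2\Delta^3}.$$
Consequently, statements (a) and (b) of Proposition IV.1 hold with
$$\rho=d^{-C(r\Delta)^4}.$$
If $\sigma$ is odd and $x^0=0$, statement (c) holds with the same $\rho$.

*Proof.* We express each constant field $e_j$ through short brackets, one layer at a time.

*Step 1: a measure of cost.* Say that a field $Z$ has *cost* $(\ell,K)$ on $U(\delta)$ if
$$Z=\sum_{X\in\mathscr B_\ell}\phi_XX,\qquad\sum_X\sup_{U(\delta)}|\phi_X|\le K,$$
with holomorphic coefficients $\phi_X$. Suppose $\operatorname{ad}_Y$ is a linear combination of products of at most $n$ operators $\operatorname{ad}_{F_s}$, with coefficients of total modulus $K_Y$. The identity $[Y,\phi X]=(Y\phi)X+\phi[Y,X]$ and Cauchy's estimate show that $[Y,Z]$ has cost
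$$\Big(\ell+n,\ \big(K_Y+\epsilon^{-1}\sup_{U(\delta)}|Y|\big)K\Big)\quad\text{on }U(\delta-\epsilon).\tag{5}$$
We have $\operatorname{ad}_{b_s}=\operatorname{ad}_{F_s}-\operatorname{ad}_{F_0}$ and $\operatorname{ad}_{Y_n}=[\operatorname{ad}_{Y_{n-1}},\operatorname{ad}_N]$. So (5) applies to $N$ and to each $Y_n$, $n\le r$, with at most $r+1$ factors and $K_Y\le2^{r+1}d$.

*Step 2: passing to the next layer.* The fields $e_s$, $s\in S_0$, have cost $(0,1)$. Suppose the $e_j$ have been obtained for all $j\in S_0\cup\dots\cup S_{n-1}$. Let $\Pi$ be the projection that deletes these coordinates. Applying $\Pi$ to a field $Z$ subtracts the terms $Z_je_j$, whose costs are known.

Fix $i\in S_{n-1}$. First,
$$a:=\sum_{j\in J_i}W_{ji}e_j=\sigma'(x_i)^{-1}\,\Pi[e_i,N].\tag{6}$$
Introduce the constant fields $V_j=W_{ji}\Pi We_j$ for $j\in J_i$. For every $l\ge0$,
$$\Pi[\Gamma^la,N]=-\Gamma^{l+1}a+\sum_{j\in J_i}\gamma_j^l\,\sigma'(x_j)V_j.\tag{7}$$

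By (3), $\Pi Y_n$ depends only on the deleted coordinates. Hence, if $Z=\Pi Z$, then $D(\Pi Y_n)Z=0$ and $\Pi[Y_n,Z]=DZ\,Y_n$. Put $Z_0=\Pi[a,N]$ and $Z_m=\Pi[Y_n,Z_{m-1}]$. It follows from (7) that
$$Z_m=\sum_{j\in J_i}\big(Y_n^m\sigma'(x_j)\big)V_j\qquad(m\ge1).\tag{8}$$
Inverting $\Omega_i(x)$ expresses each $V_j$ through $Z_{m_1},\dots,Z_{m_q}$. Equation (7) then gives $\Gamma a,\dots,\Gamma^{q-1}a$ in turn. Finally,
$$e_j=W_{ji}^{-1}\prod_{j'\in J_i\setminus\{j\}}\frac{\Gamma-\gamma_{j'}\operatorname{Id}}{\gamma_j-\gamma_{j'}}\;a\qquad(j\in J_i).\tag{9}$$
Every vertex of $S_n$ belongs to some $J_i$, so the layer is complete.

*Step 3: bounds.* On $U(\varrho)$ we have $|N|\le d^C$. Repeated Cauchy estimates give $|Y_n|\le d^{Cr}$ on $U(3\varrho/4)$. They then bound the entries of $\Omega_i$ by $d^{Cr\Delta}$ on $U(\varrho/2)$, and hence $\det\Omega_i$ by $d^{Cr\Delta^2}$.

In view of (4), there is $\Theta=d^{Cr\Delta^2}$ such that, on $U(1/\Theta)$, we have $|\det\Omega_i|\ge\frac12|\det\Omega_i(x^0)|$ and $|\sigma'(x_i)|\ge c$. After enlarging $C$, the number $\Theta$ also bounds $\Omega_i^{-1}$, all scalar coefficients in (6)–(9), and every field to which $\Pi$ is applied.

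Each layer takes at most $C\Delta$ successive operations. Each operation is a bracket with $N$ or $Y_n$, an application of $\Pi$, or a linear combination of at most $d+1$ fields with coefficients bounded by $\Theta$. Use (5) with $\epsilon=1/(Cr\Delta\Theta)$, so that the total loss of radius is at most $1/(2\Theta)$. Each operation increases the largest $\ell$ so far by at most $r+1$, and multiplies the largest $K$ so far by at most $\Theta^C$. After $r$ layers, every $e_j$ has cost $(\ell,K)$ with
$$\ell\le Cr^2\Delta,\qquad K\le\Theta^{Cr\Delta}\le d^{Cr^2\Delta^3}.$$
Evaluating at $x^0$ gives $|p_j|\le K\max_{X\in\mathscr B_\ell}|p^\top X(x^0)|$. So we may take $\kappa=1/(K\sqrt d)$.

In Proposition IV.1 we now have $\tau\ge d^{-Cr^2\Delta^3}$ and $\tau^{70\ell}\ge d^{-C(r\Delta)^4}$. Its conclusions remain true when $\rho$ is decreased. ∎

**Remark IV.4.** Part (a) gives a whole affine space of controls, of unrestricted amplitude, on which the Gramian is uniformly coercive. Parts (b) and (c) are local. The minimizer in (b) is for the energy of $u-w$. Part (c) bounds the minimum of $\frac12\|u\|^2$ but does not identify the control attaining it.

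### C. Converse bounds

Put $\varepsilon_n=e^{\Lambda T}(\Lambda T)^n/n!$. The first two statements below are elementary versions of known linear obstructions [3], [12].

**Proposition IV.5.**

**(i)** Let $N(x)=Ax$ with $\|A\|\le\Lambda$, and let $n=\lceil d/k\rceil-1$. There is a unit vector $p$ such that $p^\top\mathcal Mp\le T\varepsilon_n^2$ and, for all $s>0$,
$$\min\{\mathcal E_T(0,sp),\,\mathcal E_T(sp,0)\}\ge s^2/(2T\varepsilon_n^2).$$

**(ii)** Under Assumptions II.2 and II.3, $\lambda_{\min}\mathcal M(u)\le T\varepsilon_r^2$ for all $\theta\in Q$ and all $u$.

**(iii)** If, in addition, $q\ge2$ undriven vertices have the same vertex as their only in-neighbour, then $\lambda_{\min}\mathcal M(u)\le e^{C\Delta}/((q-1)!)^2$ for all $u$.

*Proof.* (i) Choose $p$ orthogonal to the $nk<d$ columns of $B,AB,\dots,A^{n-1}B$. Then $|p^\top e^{tA}B|\le\varepsilon_n$ for $|t|\le T$. The claims follow from variation of constants and the Cauchy–Schwarz inequality.

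(ii) Take $j\in S_r$. The terms of order less than $r$ in the Peano–Baker series of $e_j^\top R_u(T,t)B$ vanish. The rest is bounded by $\varepsilon_r$.

(iii) Let $i$ be the common in-neighbour, and let $a$ be the restriction of $We_i$ to the $q$ vertices. Choose a unit vector $p$ supported on them and orthogonal to $a,\Gamma a,\dots,\Gamma^{q-2}a$. Then
$$p^\top R_u(T,s)B=\int_s^T\big(p^\top e^{-\Gamma(T-t)}a\big)\,\sigma'(x_i(t))\,e_i^\top R_u(t,s)B\,dt.$$
The first factor is at most $|a|e^{\beta T}(\beta T)^{q-1}/(q-1)!$. The others are at most $e^{C\Delta}$, and $q\le\Delta$. ∎

In (ii) and (iii) the direction does not depend on $u$. Integrating along $s\mapsto su$ shows that the states reachable with energy at most one lie in a slab, whose squared half-width is twice the stated bound. A small radius in Theorem IV.3 is thus unavoidable.

## V. Examples

### A. Graphs of bounded degree

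Fix $\Delta$, and let $\lambda^*=\sup_u\lambda_{\min}\mathcal M(u)$. Under Assumptions II.2 and II.3, Theorem IV.3 and Proposition IV.5(ii) give, with probability at least $1-1/d$,
$$2r\log r-Cr\le\log(1/\lambda^*)\le Cr^4\log d,$$
where $C$ now depends also on $\Delta$. So $1/\lambda^*$ is quasi-polynomial in $d$ exactly when $r$ is polylogarithmic.

Take $\sigma=\tanh$, one driver and $r=O(\log d)$. Examples are a binary tree driven at its root and a bounded-degree expander driven at any vertex. Then any two states of norm at most $\rho=\exp(-C\log^5d)$ are joined with energy at most one. For the linearization $A=W-\Gamma$, Proposition IV.5(i) gives a target of norm $\rho$ that costs at least $\exp((2-o(1))d\log d)$. The linearization therefore misjudges the energy even at amplitudes smaller than every power of $1/d$.

The bound cannot be made polynomial. With one driver $r\ge c\log d$, so $1/\lambda^*\ge d^{\,c\log\log d}$ for large $d$.

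### B. Bringing a stable network exactly to rest

The gap also appears for initial states of order one. Let $\sigma=\tanh$, and suppose that $\min_j\gamma_j-\|W\|\ge\alpha>0$ throughout $Q$. Free trajectories then satisfy $|x(t)|\le e^{-\alpha t}|x(0)|$.

Wait until the state has norm at most $\rho$, and then apply Theorem IV.3 with horizon one. With probability at least $1-1/d$, every state $\xi$ can be steered exactly to $0$, with energy at most one, in time
$$1+\alpha^{-1}\big(\log_+|\xi|+C(r\Delta)^4\log d\big).$$
In the setting of Section V-A, with $\alpha$ fixed, this is $O(\log^5d)$ for all unit states.

For the linearization, $\Lambda T\le n/10$ implies $2T\varepsilon_n^2<1$. By Proposition IV.5(i), some unit state needs time at least $(d-1)/(10\Lambda)$ with the same energy.

### C. Dense random networks

Proposition IV.5(iii) shows that large degrees can be harmful. They need not be when the recurrent coupling is rich.

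**Theorem V.1.** Fix $g,T>0$. Let $N(x)=-x+W\tanh(x)$, where the $W_{ij}$ are independent $\mathcal N(0,g^2/d)$ variables. Let $B=e_1$ and $x^0=0$. There is $C=C(g,T)$ such that, with probability tending to one as $d\to\infty$, statements (a)–(c) of Proposition IV.1 hold with $\rho=\exp(-\log^Cd)$.

The proof is in Appendix C. This is the model of Sompolinsky, Crisanti and Sommers [19], and the theorem includes its chaotic regime $g>1$.

## VI. Conclusions

For sigmoid networks with bounded, randomly perturbed parameters, the best achievable Gramian is polynomial in the number of neurons when depth and degree are fixed. It is quasi-polynomial when they are polylogarithmic. This provides coercive classes for the synthesis of [6] in a high-dimensional underactuated setting. For odd activations, it also separates the local minimum energy of the network from that of its linearization by an exponential factor when there is one driver and depth and degree are bounded by powers of $\log d$.

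The bounds are asymptotic and the exponents are not optimized. The sharp power of $r$ remains open, as does steering near an equilibrium without odd symmetry.

## Appendix: Additional proofs

### A. Proof of Lemma III.2

Put
$$h=\tau^2,\qquad\vartheta=\frac1{16H^2\ell},\qquad\delta=\frac\kappa8\Big(\frac\vartheta2\Big)^{\ell+1}.$$
For large $C$, we have $2H\tau<\delta$, $h\le\kappa/2$ and $e^{\Lambda\tau}\le2$. Call a control *admissible* if it is piecewise constant with values in $\{0,e_1,\dots,e_k\}$.

*Step 1: one direction.* Let $x\in U(\delta)$ be real and let $|p|=1$. We claim that some admissible control of duration $t\le\ell h$, applied from $x$, satisfies
$$|p^\top R(0,t)b_s|\ge h^{2\ell+1}\quad\text{for some }s.\tag{10}$$

Choose $X=\operatorname{ad}_{F_{s_1}}\cdots\operatorname{ad}_{F_{s_m}}b_s\in\mathscr B_\ell$ with $|p^\top X(x^0)|\ge\kappa$. Define
$$\Psi_{\mathbf t}=e^{t_mF_{s_m}}\circ\dots\circ e^{t_1F_{s_1}},\qquad f(x,\mathbf t)=p^\top D\Psi_{\mathbf t}(x)^{-1}b_s.$$
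For $x\in U(1/(4H))$ and complex $|t_i|<\vartheta$, these flows stay in $U(1/(2H))$, where $\|DN\|\le2H^2$. So $f$ is holomorphic and $|f|\le2$.

The derivative $G=\partial_{t_1}\cdots\partial_{t_m}f$ satisfies $G(x^0,0)=p^\top X(x^0)$. Cauchy's estimate gives $|G|\le2(2/\vartheta)^m$ when $|x-x^0|$ and all $|t_i|$ are less than $\vartheta/2$. By the Schwarz lemma,
$$|G(x,\mathbf t)-G(x^0,0)|\le4(2/\vartheta)^{\ell+1}\delta=\kappa/2$$
when they are at most $\delta$. The alternating sum of $f(x,\cdot)$ over $\{0,h\}^m$ equals the integral of $G$ over $[0,h]^m$. Hence, at some vertex,
$$|f|\ge(h/2)^m\kappa/2\ge h^{2\ell+1}.$$
That vertex defines the control in (10).

*Step 2: all directions.* During $[0,\tau]$, any admissible control keeps the state in $U(\delta)$, and the transition matrices and their inverses have norm at most $2$. Put $\epsilon=h^{2\ell+2}$. Starting from $t_0=0$, we construct the control together with vectors $\xi_i=R(0,t_i)b_{s(i)}$ and matrices
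$$Q_n=\epsilon^2\operatorname{Id}+\sum_{i\le n}\xi_i\xi_i^\top.$$

Stop if $Q_n\succeq2\epsilon^2\operatorname{Id}$. Otherwise, take a unit eigenvector $p$ with eigenvalue below $2\epsilon^2$. Append the control of Step 1 for the state $x(t_n)$ and the direction of $R(0,t_n)^\top p$. This yields $|p^\top\xi_{n+1}|\ge\epsilon$, so
$$\det Q_{n+1}=\big(1+\xi_{n+1}^\top Q_n^{-1}\xi_{n+1}\big)\det Q_n\ge\tfrac32\det Q_n.$$
After $n$ steps, $(3/2)^n\epsilon^{2d}\le\det Q_n\le(5n)^d$. This fails for $n=\lceil\tau^{-1/2}\rceil$, because $\tau\le(d\ell)^{-C}$. The construction therefore stops earlier, having used time at most $\lceil\tau^{-1/2}\rceil\ell h\le\tau$. Extend the control by zero to $[0,\tau]$.

For every unit $p$, we now have $\sum_i(p^\top\xi_i)^2\ge\epsilon^2$. So some $|p^\top\xi_i|$ is at least $a:=\epsilon\tau=\tau^{4\ell+5}$. The function $t\mapsto p^\top R(0,t)b_{s(i)}$ is $2\Lambda$-Lipschitz. It has modulus at least $a/2$ on a subinterval of $[0,\tau]$ of length $a/(4\Lambda)$. The integral of its square is thus at least $a^3/(16\Lambda)\ge\tau^{28\ell}$. ∎

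### B. Proof of Lemma IV.2

We use the Brudnyi–Ganzburg inequality [20]. For a convex body $V\subset\mathbb R^\nu$, a subset $V'$ of positive measure and a real polynomial $P$ of degree at most $\delta$,
$$\sup_V|P|\le\big(4\nu|V|/|V'|\big)^\delta\sup_{V'}|P|.\tag{11}$$

Fix $i\in S_{n-1}$. The drift is linear in $\theta$, so $Y_n$ has degree $n$ in $\theta$. Thus $P(\theta)=\det\Omega_i(x^0)$ is a polynomial of degree at most $n\sum_lm_l\le Cr\Delta^2$.

We first find a point where $P$ is not small. Choose a shortest path from $S$ to $i$ and give its edges weight one. Put $W_{j_li}=\omega_l$, and set all other weights and all leak rates to zero. By (3),
$$(Y_n)_{j_l}=\omega_l\,\psi(x),$$
where $\psi$ is the product of $\sigma'(x_{i'})$ over the vertices $i'$ of the path. In particular, $\psi(x^0)\ge c^r$.

With these parameters, the components of $N$ in $S_0\cup\dots\cup S_{n-1}$ involve neither $\omega$ nor the other coordinates. The same is then true of $Y_n$. Along the integral curve of $Y_n$ through $x^0$, we therefore have
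$$x_{j_l}(t)=x^0_{j_l}+\omega_l\zeta(t),\qquad\zeta(0)=0,\qquad\zeta'(0)=\psi(x^0),$$
with $\zeta$ independent of $\omega$. Consequently, $Y_n^m\sigma'(x_{j_l})$ at $x^0$ is a polynomial in $\omega_l$ of degree at most $m$. Its coefficient of $\omega_l^m$ is $\sigma^{(m+1)}(x^0_{j_l})\psi(x^0)^m$.

Since $m_1<\dots<m_q$, only the identity permutation contributes to the monomial $\prod_l\omega_l^{m_l}$ in the determinant. Its coefficient has modulus at least $c^{r\Delta^2}$, and no monomial has larger total degree. The mixed finite difference of orders $m_1,\dots,m_q$ equals this coefficient times $\prod_lm_l!$. Hence some integer point with $0\le\omega_l\le m_l$ gives a parameter $\theta^*$ with $|P(\theta^*)|\ge c^{r\Delta^2}$.

A fraction at least $d^{-C}$ of the segment from the centre of $Q$ to $\theta^*$ lies in $Q$. The one-dimensional case of (11) gives $\sup_Q|P|\ge d^{-Cr\Delta^2}$. Now apply (11) to sublevel sets in $Q$, using $\nu\le2d^2$. After enlarging $C$, the inequality $|P|\ge d^{-Cr\Delta^2}$ fails with probability at most $1/(2d^2)$. A union bound over $i$ costs $1/(2d)$.

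There are at most $2d^2$ other inequalities in (4), and each fails with probability at most $2d^{-6}$. Their total is at most $1/(2d)$. ∎

### C. Proof of Theorem V.1

We use two facts about standard Gaussian matrices. For an $n_1\times n_2$ matrix with $n_1\ge n_2$, all singular values lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ [21]. For a $d\times d$ matrix, the smallest singular value is below $\epsilon/\sqrt d$ with probability at most $C\epsilon$ [22].

Put $a=We_1$, $s_j=da_j^2/g^2$ and $\mathsf S=\operatorname{diag}(s_j)$. Divide $[0,\infty)$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_{90}$ of equal $\chi_1^2$-probability. Let $I_l=\{j:s_j\in\mathcal I_l\}$ and $\hat I_l=I_{l-1}\cup I_l\cup I_{l+1}$, with $I_0=I_{91}=\emptyset$. With probability tending to one,
$$\|W\|\le3g,\qquad\|W^{-1}\|\le d^2,\qquad|a-a_1e_1|\ge g/2,\qquad\max_js_j\le3\log d,$$
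and each $|I_l|$ is within $10\%$ of $d/90$. In particular, $\Lambda,H\le C$.

*Step 1: products obtained from brackets.* Call a vector *cheap* if it is the value at $0$ of a field of cost $(\log^Cd,\exp(\log^Cd))$ near $0$, in the sense of Section IV. The field $Y=e_1+[e_1,N]$ equals $\sigma'(x_1)a$, and
$$[a,Z]=\sigma'(x_1)^{-1}\big([Y,Z]+(Z\sigma'(x_1))\,a\big).$$
Consider a field obtained from $a$ by at most $\log^6d$ applications of $\operatorname{ad}_a$ and $\operatorname{ad}_N$. Cauchy's estimates bound it by $\exp(\log^Cd)$ on $U(1/2)$. Applying (5) repeatedly, with $\epsilon=1/(4\log^6d)$, shows that its value at $0$ is cheap.

For $m\ge1$, the field $N_m=\operatorname{ad}_a^{2m}N=W(a_j^{2m}\sigma^{(2m)}(x_j))_j$ vanishes at $0$. So for any field $Z$,
$$[N_m,Z](0)=-\sigma^{(2m+1)}(0)\,W\operatorname{diag}(a_j^{2m})Z(0),\qquad[N,Z](0)=(\operatorname{Id}-W)Z(0).$$
The numbers $\sigma^{(2m+1)}(0)$ are nonzero integers. Moreover, $\operatorname{ad}_{N_m}$ is a signed sum of $4^m$ products of $2m+1$ operators $\operatorname{ad}_a$ and $\operatorname{ad}_N$. It follows that
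$$W\phi_{l_1}(\mathsf S)\cdots W\phi_{l_n}(\mathsf S)\,a\tag{12}$$
is cheap whenever $n\le C\log d$ and the $\phi_l$ are polynomials of degree at most $\log^4d$ with coefficients of total modulus at most $3^{\log^4d}$.

Enlarge $\mathcal I_l$ on both sides by half the length of the shortest interval. Let $\phi_l$ be the Bernstein polynomial of degree $\lfloor\log^4d\rfloor$ on $[0,3\log d]$ of the indicator of this enlarged interval. It satisfies the coefficient bound above. By Hoeffding's inequality,
$$\|\phi_l(\mathsf S)-\chi_l\|\le e^{-c\log^2d},\tag{13}$$
where $\chi_l$ is a diagonal matrix with entries in $[0,1]$, equal to one on $I_l$ and zero outside $\hat I_l$. These matrices depend only on $a$. Put also $\phi_0=1$ and $\chi_0=\operatorname{Id}$.

*Step 2: growth of dimension.* We construct mutually orthogonal subspaces $\mathcal U_n$ of dimensions $d_n$, beginning with $\mathcal U_0=\mathbb Re_1$ and $\mathcal U_1=\mathbb R(a-a_1e_1)$. Each $\mathcal U_n$ is determined by the restriction of $W$ to the earlier ones. Conditionally on that restriction, $W|_{\mathcal U_n}$ is a $d\times d_n$ matrix of independent $\mathcal N(0,g^2/d)$ entries. We condition only in this way, and intersect with the events on $\|W^{\pm1}\|$ at the end.

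Suppose $d_n\le d/180$. With probability $1-e^{-cd}$, each block of rows $I_l$ of $W|_{\mathcal U_n}$ has smallest singular value at least $c$. The thirty sets $\hat I_2,\hat I_5,\dots,\hat I_{89}$ are disjoint. Hence the map
$$(z_l)\mapsto\sum_{l=2,5,\dots,89}\chi_lWz_l,\qquad z_l\in\mathcal U_n,$$
is bounded below by $c$, and its range has dimension $30d_n$. Choose $\mathcal U_{n+1}$ in this range, orthogonal to all the earlier subspaces.

Take $d_{n+1}=2d_n$ as long as $d_n\le d/360$. At the first $n$ with $d_n>d/360$, take $d_{n+1}=24d_n$ and stop. These choices are possible because $d_0+\dots+d_n=2d_n$.

The last subspace has dimension above $d/15$, while $|\hat I_l|\le3.3d/90$. With probability $1-e^{-cd}$, each block of rows $\hat I_l$ of $W|_{\mathcal U_{n+1}}$ has a right inverse of norm at most $C$. Every $y\in\mathbb R^d$ can then be written as
$$y=\sum_{l=1}^{90}\chi_lWz_l,\qquad z_l\in\mathcal U_{n+1},\quad|z_l|\le C|y|.$$

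*Step 3: conclusion.* Given a unit vector $p$, apply this to $y=W^{-1}p$. Then descend through $\mathcal U_{n+1},\dots,\mathcal U_1$, ending with $W(a-a_1e_1)=Wa-a_1a$. This expresses $p$ as a combination of vectors $W\chi_{l_1}\cdots W\chi_{l_m}a$ with $m\le C\log d$. The coefficients have total modulus at most $d^C$.

By (13), replacing each $\chi_l$ with $\phi_l(\mathsf S)$ changes the sum by at most $d^Ce^{-c\log^2d}\le\frac12$. By (12), the result is a cheap vector $z$, and $p^\top z\ge\frac12$. The system is therefore $(\ell,\kappa)$-generating with $\ell\le\log^Cd$ and $\kappa\ge\exp(-\log^Cd)$. Proposition IV.1 completes the proof. ∎
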